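# The Finite-Batch Limits of Inference-Time Distributional Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field steering samples the tilt of a generative model by a distribution-level reward, in the limit of infinitely many interacting particles. We ask how much error is unavoidable when only $N$ particles can be kept at once. We consider concave quadratic rewards of strength $\lambda$, such as squared MMD, and optimise over all black-box samplers. As $\lambda\to0$, the optimal total variation error has exact order $\lambda^{5\cdot3^{N-2}-1}$. This is $\lambda^4$ for two particles, $\lambda^{14}$ for three and $\lambda^{44}$ for four. For every fixed $\lambda$ the optimal error is $\exp(-3^{(1+o(1))N})$, whereas the best previous rate we know of is $O(N^{-2})$. Large strength, however, forces a large batch: error below $9/10$ needs $\lambda^{1/5-o(1)}$ particles, whatever the running time, and $\lambda^{1/2+o(1)}$ suffice. The proofs relate batch size to the pathwidth of the trees in the expansion of the tilt, and to an energy barrier in an associated linear code.

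## 1 Introduction

**Distributional Steering.** Given a base model with output law $p$ and a reward $\mathcal R$ on probability measures, Howard and Nüsken (2026) study the target

$$\mu^*=\arg\max_\mu\{\mathcal R(\mu)-\mathrm{KL}(\mu\|p)\}.\tag{1}$$

They construct a weighted interacting particle system and prove that it converges to $\mu^*$ as the batch size grows (their Theorem 3.4). Since hardware limits the batch, they also propose a multi-batch variant, which keeps all earlier samples for use in later reward evaluations.

**Finite-Batch Bias.** Repeating a sampler reduces its variance but leaves its bias unchanged. For a bounded pointwise reward this is no obstacle, because rejection sampling reaches any accuracy while holding one particle. For a distributional reward, the standard $N$-particle Gibbs approximation has bias of order $N^{-1}$ (Lacker, 2022), and Sharrock et al. (2026) reduce this to $O(N^{-2})$. These results concern particular schemes. They leave open how small the bias of an $N$-particle method can be, and whether it must be positive at all.

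**Contributions.** We answer these questions for concave quadratic rewards.

- We find the exact order of the optimal bias at weak strength, for every $N\ge2$. No finite batch makes it vanish.
- For every fixed strength, we show that the smallest batch reaching accuracy $\varepsilon$ has size $(1+o(1))\log_3\log(1/\varepsilon)$. Polynomially many draws from the base model suffice.
- We construct rewards of strength $\lambda$ on which every sampler with fewer than $\lambda^{1/5-o(1)}$ particles has error at least $9/10$.

The lower bounds hold for every base law with a density, even if the sampler knows that law completely. They therefore allow any use of scores, denoisers, gradients, weights and resampling.

## 2 Background: Mean-Field Tilts for Quadratic Rewards

Fix a probability measure $p$ on $\mathbb R^d$ with a density, and write $\mu(f)=\int f\,\mathrm d\mu$. Call a kernel $k$ *admissible* if it is smooth and positive semidefinite, with $k(x,x)\le1$. Then $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a Hilbert-space feature map with $\|\phi\|\le1$. We study

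$$\mathcal R(\mu)=-\frac\lambda2\iint k\,\mathrm d\mu\,\mathrm d\mu=-\frac\lambda2\|\mu(\phi)\|^2 .$$

After centring and rescaling the features, this class includes squared MMD to a reference law, kernel repulsion, and least-squares fitting of bounded ensemble averages.

Let $\mu_\theta\propto e^{\langle\theta,\phi\rangle}p$ and $m(\theta)=\mu_\theta(\phi)$, and set

$$g(\theta)=\lambda\log p(e^{\langle\theta,\phi\rangle})+\tfrac12\|\theta\|^2,\qquad \nabla g(\theta)=\theta+\lambda m(\theta).$$

The Hessian of $g$ lies between $I$ and $(1+\lambda)I$, so $\nabla g$ has a unique zero $\theta^*$. The objective in (1) at any $\mu$ falls short of its value at $\mu_{\theta^*}$ by $\mathrm{KL}(\mu\|\mu_{\theta^*})+\frac\lambda2\|\mu(\phi)-m(\theta^*)\|^2$. Hence

$$\mu^*=\mu_{\theta^*},\qquad\theta^*=-\lambda\mu^*(\phi),\qquad\|\theta^*\|\le\lambda,\qquad \mathrm d\mu^*/\mathrm dp\le e^{2\lambda}.\tag{2}$$

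This is the implicit tilt of Howard and Nüsken (2026, Proposition 3.1).

## 3 The Optimal Bias of a Finite Batch

### 3.1 The Batch Size of a Sampler

A *sampler* is a randomised algorithm that knows $p$ and $\lambda$ and outputs a point of $\mathbb R^d$. It learns about the reward by adaptively querying pairs $(x,y)$ of its choice. The reply is $k(x,y)$, together with all partial derivatives of $k$ at $(x,y)$. Such replies determine the reward, its variations and their gradients on any weighted empirical measure.

The sampler must stop within some finite number of queries, whatever the replies. This number may be arbitrarily large, and all other computation and storage are free.

A point is *live* from the first query containing it to the last. If it is the output, it stays live until the end. The sampler has *batch size* $N$ if, for every admissible $k$, almost surely at most $N$ points are live at each query. In other words, a point counts towards the batch for as long as it will be needed again. Define

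$$\mathcal E_N(\lambda)=\inf_{\text{batch size }N}\ \sup_{k\text{ admissible}}\mathrm{TV}\big(\mathrm{Law}(\text{output}),\mu^*\big).$$

This is non-increasing in $N$. It is non-decreasing in $\lambda$, since the kernel can be scaled down.

With positive noise, Algorithm 1 of Howard and Nüsken on $N$ particles has batch size at most $3N$, because its finite-difference solver compares three sets of denoised points. In their multi-batch variant, the retained samples also count.

### 3.2 Main Results

No constant below depends on $p$ or $d$. Subscripts show dependence on other parameters.

**Theorem 3.1 (Exact Order of the Bias).** *Let $N\ge2$, $n=5\cdot3^{N-2}$ and $b_N=n-1$. For every $\lambda>0$,*

$$(18n)^{-n}\min(\lambda,1)^{b_N}\ \le\ \mathcal E_N(\lambda)\ \le\ C_N\lambda^{b_N}.$$

*The upper bound is achieved with an expected number of queries and draws from $p$ bounded in terms of $N$ alone.*

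The upper bound is informative only for small $\lambda$. Concavity lets us reach every strength.

**Theorem 3.2 (Small Batches Suffice).** *For every $\lambda>0$ and $0<\varepsilon\le1/3$, there is a sampler with error at most $\varepsilon$ for all admissible kernels and batch size at most*

$$\log_3\log(1/\varepsilon)+C\sqrt{1+\lambda}\,\log(2+\lambda).$$

*It uses at most $(1/\varepsilon)^{C_\lambda}$ queries and draws from $p$.*

A polynomial dependence on $\lambda$ is unavoidable.

**Theorem 3.3 (Strong Rewards Need Large Batches).** *There is a constant $C$ such that $\mathcal E_N(\lambda)\ge9/10$ whenever $N\ge2$ and $\lambda\ge CN^5\log^8N$.*

Let $N^*(\varepsilon,\lambda)$ be the least $N$ with $\mathcal E_N(\lambda)\le\varepsilon$. Rearranging the three theorems gives the following.

**Corollary 3.4.** *For fixed $\lambda>0$ and all large $N$,*

$$\exp(-C_\lambda N3^N)\le\mathcal E_N(\lambda)\le\exp(-c_\lambda3^N),$$

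*where $c_\lambda>0$. Hence $N^*(\varepsilon,\lambda)\sim\log_3\log(1/\varepsilon)$ as $\varepsilon\to0$. For fixed $\varepsilon\le1/3$ and $\lambda\to\infty$,*

$$\lambda^{1/5-o(1)}\le N^*(\varepsilon,\lambda)\le\lambda^{1/2+o(1)}.$$

### 3.3 Method

**Forest Integrals.** For a forest $F$ with one distinguished vertex $\rho$ and $|F|$ edges, let

$$I_F(x_\rho)=\int\prod_{uv\in F}k(x_u,x_v)\prod_{v\ne\rho}p(\mathrm dx_v).$$

The coefficient of $\lambda^j$ in $\mathrm d\mu^*/\mathrm dp$ is a linear combination of these integrals with $|F|=j$. Estimating one of them does not require holding all its variables at once.

**Sweeps.** A *sweep with $j$ places* moves each vertex once into and once out of a bag of capacity $j$, so that the two ends of every edge are in the bag together at some time. This is a path decomposition of width at most $j-1$. The sweep *ends at* $\rho$ if $\rho$ leaves last. Define

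$$t_1=2,\qquad t_{j+1}=3t_j+1,\qquad\text{so that }b_N=2t_{N-1}.$$

**Proposition 3.5.** *(i) Every tree with fewer than $t_j$ vertices has a sweep with $j$ places. (ii) For $j\ge2$, every rooted tree with at most $2t_{j-1}$ vertices has a sweep with $j$ places that ends at the root.*

Part (i) is classical (Ellis et al., 1994). By part (ii), $N$ particles can handle every term of degree less than $b_N$. Write the sum of these terms as $P=1+\sum_{i=1}^Mc_i\lambda^{|F_i|}I_{F_i}$.

> **Algorithm 1: Forest Rejection Sampling (small $\lambda$)**
>
> Repeat until a point is returned:
>
> - Choose $i\in\{1,\dots,M\}$ uniformly.
> - Sweep $F_i$ with $N$ places, ending at $\rho$. Draw $x_v\sim p$ when $v$ enters the bag, and accumulate $W=\prod_{uv\in F_i}k(x_u,x_v)$.
> - Return $x_\rho$ with probability $\frac12(1+Mc_i\lambda^{|F_i|}W)$.

**Arbitrary Strength.** For Theorem 3.2 we first approach $\theta^*$ by accelerated gradient descent, which costs one particle per iteration. We then expand in trees around the resulting point.

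## 4 Hard Instances

### 4.1 Coded Graphs

Both lower bounds use the same kind of instance. A *coded graph* consists of a finite loopless multigraph, a finite-dimensional $\mathbb F_q$-vector space $A_v$ at each vertex, and a linear functional $\ell_{e,v}$ on $A_v$ for each edge $e$ at $v$. A *label* is a pair $(v,a)$ with $a\in A_v$. The law $\pi$ chooses $v$ uniformly and then $a$ uniformly.

The *comparison* of labels $(u,a)$ and $(v,a')$ records the vertices $u,v$ and:

- the difference $a-a'$, if $u=v$;
- the differences $\ell_{e,u}(a)-\ell_{e,v}(a')$ over all edges $e$ joining $u$ and $v$, otherwise.

We give the labels finite-dimensional features $\phi$ of norm at most one, chosen so that the inner product of two features is a function of the comparison. Let $\mu^\pi$ be the tilt (2) with base $\pi$ and these features.

In the *label experiment*, each new point named by the sampler, including its output, receives an independent label from $\pi$. A query returns the inner product of the two features, with all derivatives zero.

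**Proposition 4.1 (Transfer).** *A sampler of batch size $N$ almost surely keeps at most $N$ points live in the label experiment. For every $[0,1]$-valued function $\chi$ of labels, its worst-case error over admissible kernels is at least $|\mu^\pi(\chi)-\mathbb E\chi(\text{output label})|$.*

To describe what the sampler can learn, orient each edge, giving its two ends opposite signs $\epsilon_{e,v}$. A *configuration* $\sigma$ assigns a linear functional $\sigma_v$ on $A_v$ to each vertex, and $v$ is *charged* if $\sigma_v\ne0$. For an assignment $\omega$ of elements of $\mathbb F_q$ to the edges, set

$$(\partial\omega)_v=\sum_{e\ni v}\epsilon_{e,v}\,\omega_e\,\ell_{e,v}.$$

A *move* along $e$ adds $\partial\omega$ for some $\omega$ supported on $e$. Its *width* is the number of vertices that are charged before the move or are ends of $e$.

**Proposition 4.2 (Energy Barrier).** *Let $\alpha$ be a nonzero functional on $A_v$. Suppose that no sequence of moves of width at most $N$ leads from $0$ to the configuration equal to $\alpha$ at $v$ and zero elsewhere. Then, in the label experiment with a sampler of batch size $N$, conditionally on the output label $(v,a)$ having vertex $v$, the value $\alpha(a)$ is uniform on $\mathbb F_q$.*

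It remains to find a statistic that is biased under $\mu^\pi$ but lies behind a high barrier.

### 4.2 A Ternary Tree

Let $T_1$ be a single edge. Form $T_{j+1}$ by joining a new vertex to one leaf in each of three copies of $T_j$, so that $T_j$ has $t_j$ vertices. Let $T^*$ join a root $\rho$, by edges $e_1$ and $e_2$, to one leaf in each of two copies of $T_{N-1}$. It has $b_N$ edges, $n=b_N+1$ vertices and maximum degree at most three.

Take $q=2$. A value $a\in A_v$ assigns a bit $\ell_{e,v}(a)=a_e$ to each edge at $v$. The bits must sum to zero, except at $\rho$, where they are unconstrained. Set

$$z_e(v,a)=(-1)^{a_e}\mathbf 1\{e\ni v\},\qquad\phi=(z_e)_e/\sqrt3 .$$

Under $\mu^\pi$, the leaves bias their edges and these biases multiply up the tree. The parity at the root acquires a bias of order $\lambda^{b_N}$, but its barrier exceeds $N$.

### 4.3 A Layered Code

The signal in the tree decays quickly. To preserve it we add redundancy. For large $N$, set

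$$\beta=\lceil4\log_2N\rceil,\quad r=20\beta,\quad K=rN,\quad L=2\beta+1,$$

$$H=(N+1)L,\quad D=100H,\quad s=2rD,\quad W=100sK.$$

The graph has layers of $W$ vertices at heights $0,\dots,D$. Consecutive layers are joined by $s$ perfect matchings, chosen so that

$$\text{every set }U\text{ of at most }6K\text{ vertices spans at most }\beta|U|\text{ edges.}\tag{3}$$

Choose a prime $q\in[2s,4s]$. At height zero, let $A_v=\{0\}$. Elsewhere, let $A_v$ be the space of polynomials over $\mathbb F_q$ of degree less than $r$, and let the $\ell_{e,v}$ be evaluations at distinct points. Using orthonormal vectors $\mathbf e_v$ and $\mathbf e_{e,c}$ for $c\in\mathbb F_q$, set

$$\phi(v,a)=\frac1{\sqrt2}\,\mathbf e_v+\frac1{2\sqrt s}\sum_{e\ni v}\epsilon_{e,v}\,\mathbf e_{e,\ell_{e,v}(a)}.$$

The reward penalises disagreement across edges, so a strong tilt carries the value $a=0$ from the bottom layer to the top. Above height $H$, however, every nonzero functional has barrier greater than $N$.

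## 5 Discussion

**Limitations.** Two gaps remain. The bounds in Corollary 3.4 differ by a factor $N$ in the exponent, and we do not determine the power of $\lambda$ between $1/5$ and $1/2$. Our upper bounds cover quadratic rewards only, and $C_N$ and $C_\lambda$ are large. We do not propose these samplers as practical replacements for mean-field steering.

The hard kernel in Proposition 4.1 is smooth, but its length scale depends on the sampler. This is needed because batch size counts exact reuse: a sampler that knew a modulus of continuity could store a point and later query a nearby one. For samplers that only draw from $p$ and inspect kernel values, as ours do, one fixed piecewise-constant kernel already realises the label experiment.

**Conclusion and Future Directions.** The infinite-batch limit in the convergence theorem of Howard and Nüsken cannot be removed, but it can be approached doubly exponentially fast. The strength of the reward affects the necessary batch size far more than the accuracy does. It would be useful to know how much of this gain is available at a running time polynomial in $\lambda$.

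# Appendix

Appendix A describes earlier work and the ideas that we borrow. Appendix B proves the propositions, then the upper bounds, then the lower bounds.

## A Background

### A.1 Related Work

**Particle Approximations.** The closest result is that of Sharrock et al. (2026). They cancel the leading bias of the particle Gibbs measure studied by Lacker (2022) and Kook et al. (2024), obtaining total variation error $O(N^{-2})$. Their corrections are practical and apply beyond quadratic objectives. We are not aware of an earlier lower bound over all methods with a given batch size.

**Lower Bounds for Diffusion Models.** Xun and Price (2026) bound the number of score queries, and Moitra et al. (2026) prove computational hardness for pointwise rewards. In our setting, both scores and computation are free.

**Pathwidth and Homomorphism Counts.** Forest integrals are weighted homomorphism densities. The information in counts from trees and from graphs of bounded pathwidth has been characterised by Dell et al. (2018), Grohe et al. (2021) and Montacute and Shah (2024). Our parity gadget is that of Cai et al. (1992), in the form used by Roberson (2022). The trees $T_j$ and the three-branch argument come from graph searching (Ellis et al., 1994). Esparza et al. (2010) relate Newton iterations to a similar measure of tree complexity.

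**Codes and Barriers.** The layered instance draws on pebbling lower bounds (Paul et al., 1977), energy barriers for codes (Bravyi and Haah, 2011), and linear-programming decoding of expander codes (Feldman et al., 2007). The additional difficulty here is that the hidden information must move a well-conditioned tilt by a constant in total variation, at polynomial strength.

## B Proofs

### B.1 Proof of Proposition 3.5

Part (i) is trivial for $j=1$. Assume it for $j-1$.

For (ii), at most one child subtree has $t_{j-1}$ or more vertices. If there is one, sweep it first, ending at its root, by induction on the number of vertices. Add the main root to the bag and remove that child. Keeping the root in the bag, sweep each remaining subtree with $j-1$ places.

For (i), the tree has at most $3t_{j-1}$ vertices. Delete a centroid $c$. Each component has at most $3t_{j-1}/2$ vertices, and at most two have $t_{j-1}$ or more. Sweep the first large component by (ii), ending at its neighbour of $c$, and replace that neighbour by $c$ as above. Keeping $c$, sweep the small components with $j-1$ places. Treat the second large component by reversing the procedure for the first. ∎

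### B.2 Proof of Proposition 4.1

For $0<\delta<1$, partition $\mathbb R^d$ by a uniformly shifted grid of side $\delta$, and give the cubes independent labels from $\pi$. The *core* of a cube is the open concentric cube of side $(1-\delta)\delta$. On each cube, let $\phi_\delta$ be the feature of its label times a smooth $[0,1]$-valued cutoff, equal to one on the core and zero near the boundary. This defines a random admissible kernel $k_\delta$. Let $\chi_\delta(x)$ be the value of $\chi$ at the label of the cube containing $x$.

**The sampler.** Run the label experiment independently of the shift. It names finitely many distinct points. With probability tending to one as $\delta\to0$, they lie in the cores of distinct cubes.

Couple it to the run on $k_\delta$ by giving each newly visited cube the label of the point that visits it. Stop doing so if a new point misses the cores or enters a visited cube, and label the remaining cubes independently. The cube labels are then independent with law $\pi$, and the two runs coincide with probability tending to one. This proves the claim about live points, and gives

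$$\mathbb E\chi_\delta(\text{output on }k_\delta)\to\mathbb E\chi(\text{output label}).$$

**The target.** The expected $p$-mass outside the cores is $1-(1-\delta)^d$. Given the shift, the mass of the cubes with a given label has the mean prescribed by $\pi$. Its variance is at most the largest mass of a cube, which tends to zero.

Thus the law of $(\phi_\delta,\chi_\delta)$ under $p$ converges in total variation, in probability, to that of $(\phi,\chi)$ under $\pi$. Let $\theta_\delta$ and $\theta^\pi$ be the corresponding solutions of (2). Strong convexity gives $\|\theta_\delta-\theta^\pi\|\le\|\nabla g_\delta(\theta^\pi)\|\to0$ in probability. Hence $\mathbb E\mu^*_{k_\delta}(\chi_\delta)\to\mu^\pi(\chi)$.

For each $\delta$, the worst-case error is at least the absolute difference of these two expectations. Let $\delta\to0$. ∎

### B.3 Proof of Proposition 4.2

Fix the sampler's randomness. Condition on the comparisons at all its queries and on the vertex $v$ of its output. This determines the points named, when each is live, and their vertices $v_i$. The conditioning event says exactly that the vertices are these and that the values $a_i$ satisfy the affine equations in the comparisons. The values are therefore uniform on an affine subspace.

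If $\alpha(a_{\rm out})$ is not uniform, it is constant on this subspace. As a linear form in the $a_i$, it then equals $\sum_jL_j$, where $L_j$ is a combination of the forms compared at query $j$.

Put $\Lambda_j=L_1+\dots+L_j$. A point has coefficient zero in $\Lambda_j$ if it has not yet been queried. Its coefficient is also zero if it is never queried again and is not the output, since that coefficient is then final. So $\Lambda_{j-1}$ and $\Lambda_j$ involve only points that are live at query $j$.

Define a configuration $\sigma_j$ by adding up, at each vertex, the coefficients in $\Lambda_j$ of all points with that vertex. A comparison within one vertex leaves this configuration unchanged. A comparison of two vertices changes it by moves along the edges joining them. Every vertex involved belongs to a live point, so these moves have width at most $N$. They lead from $0$ to $\alpha$ at $v$, a contradiction. ∎

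### B.4 Proof of the Upper Bound in Theorem 3.1

Let $\lambda\le1$ and $w=\mathrm d\mu^*/\mathrm dp$. By (2),

$$w=\Phi(\lambda\mathcal Kw),\qquad\mathcal Kf(x)=p(k(x,\cdot)f),\qquad\Phi(f)=e^{-f}/p(e^{-f}).$$

Call a finite sum of terms $c\lambda^{|F|}I_F$, with numerical coefficients $c$, a *forest polynomial*. These are closed under three operations:

- products, by identifying the roots;
- $f\mapsto p(f)$, by adding an isolated new root;
- $f\mapsto\lambda\mathcal Kf$, by attaching a new root to the old one.

We claim that for each $j$ there is a forest polynomial $P_j$, of degree at most $j$ and with constant term one, such that $\|w-P_j\|_\infty\le C_j\lambda^{j+1}$ for every admissible $k$.

Since $\|\mathcal Kw\|_\infty\le1$, we can take $P_0=1$. Given $P_{j-1}$, the function $f=\lambda\mathcal KP_{j-1}$ is $O_j(\lambda)$ and lies within $O_j(\lambda^{j+1})$ of $\lambda\mathcal Kw$. The map $\Phi$ is Lipschitz on bounded sets in the supremum norm. Taylor expansion writes $\Phi(f)$ as a polynomial in $f$ and the moments $p(f^i)$, up to $O_j(\lambda^{j+1})$. Discarding terms of degree above $j$, and using $|I_F|\le1$, gives $P_j$.

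Take $P=P_{b_N-1}$. Each component of each forest has at most $b_N=2t_{N-1}$ vertices. By Proposition 3.5 we can sweep the components in turn with $N$ places, leaving the component of $\rho$ until last.

For $\lambda$ below a threshold depending on $N$, the probabilities in Algorithm 1 lie in $[0,1]$. One trial then returns a point with subprobability law $\frac12Pp$, of mass at least $1/3$. Conditionally on success, its law is within $O_N(\lambda^{b_N})$ of $\mu^*$. Stop after enough trials that failure has probability at most $\lambda^{b_N}$, and return a fresh draw on failure. For $\lambda$ above the threshold, return a draw from $p$ and enlarge $C_N$. ∎

### B.5 Proof of Theorem 3.2

**Counting places.** Consider a function of a fixed number of points, depending on $k$ and bounded by $C_\lambda$. Call it *$r$-computable* if, for every $\eta\in(0,1]$, a routine given those points estimates it with mean absolute error at most $\eta$, uniformly in $k$ and the points. The routine must use at most $(2/\eta)^{C_\lambda}$ draws and queries, and keep at most $r$ further points live. We clip estimates to the known range.

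The kernel is $0$-computable. We use two rules.

(a) A Lipschitz function of a fixed number of $r$-computable functions is $r$-computable. Run their routines in turn.

(b) Suppose that a tree with $n$ vertices has a sweep with $j$ places. Consider a product of $O(n)$ factors from a fixed finite list of $r$-computable functions. Each factor may depend on the given points and on one vertex or the two ends of one edge. Its integral against $p^{\otimes n}$ can be estimated within $\eta$ using $r+j$ further points, at cost $(2^n/\eta)^{C_\lambda}$.

For (b), the product and its Lipschitz constant in the factors are at most $C_\lambda^n$. Estimate each factor within $\eta/C_\lambda^n$ during a sweep, and average $C_\lambda^{n}/\eta^2$ independent sweeps, enlarging $C_\lambda$ as needed. In particular, integrating out one variable costs one place, and integrating along a path costs two.

**Step 1: Warm start.** Let $\kappa=1+\lambda$ and $A=1+4\lambda$. From $\theta_0=\vartheta_0=0$, run Nesterov's iteration

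$$\theta_{i+1}=\vartheta_i-\frac{\nabla g(\vartheta_i)}\kappa,\qquad\vartheta_{i+1}=\theta_{i+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\theta_{i+1}-\theta_i).$$

For a $1$-strongly convex, $\kappa$-smooth function, it satisfies

$$g(\theta_J)-g(\theta^*)\le\tfrac{1+\kappa}2\|\theta^*\|^2e^{-J/\sqrt\kappa}$$

(Bubeck, 2015, Theorem 3.18). We apply this on the finite-dimensional span of $\theta^*$ and the gradients used. Since $\|\nabla g\|^2\le2\kappa(g-g(\theta^*))$, some $J=O(\sqrt\kappa\log(2\kappa))$, depending only on $\lambda$, ensures that $\varrho=-\nabla g(\theta_J)$ has norm at most $1/(16A)$.

The functions $\langle\theta_i,\phi(x)\rangle$ and $\langle\vartheta_i,\phi(x)\rangle$ are $i$-computable. This follows by induction from

$$\langle m(\vartheta_i),\phi(x)\rangle=\frac{p\big(k(x,\cdot)e^{\langle\vartheta_i,\phi\rangle}\big)}{p\big(e^{\langle\vartheta_i,\phi\rangle}\big)} .$$

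Write $\bar\mu=\mu_{\theta_J}$, $\bar w=\mathrm d\bar\mu/\mathrm dp$ and $\tilde\phi=\phi-\bar\mu(\phi)$. By the same rules, $\bar w$, $\langle\varrho,\tilde\phi(x)\rangle$ and $\langle\tilde\phi(x),\tilde\phi(y)\rangle$ are $(J+2)$-computable.

**Step 2: Linear response.** Let $\Sigma=\bar\mu(\tilde\phi\otimes\tilde\phi)$, so that $0\preceq\Sigma\preceq I$. Put $S=(I+\lambda\Sigma)^{-1}$ and

$$f(x)=\langle\varrho,S\tilde\phi(x)\rangle,\qquad G(x,y)=1+\lambda\langle\tilde\phi(x),S\tilde\phi(y)\rangle .$$

Then $|f|\le1/(8A)$ and $|G|\le A$.

Truncate $S=\kappa^{-1}\sum_i(\lambda/\kappa)^i(I-\Sigma)^i$ after $O_\lambda(\log(2/\eta))$ terms, and expand in powers of $\Sigma$. The absolute coefficients sum to at most $(2/\eta)^{C_\lambda}$. Each power contributes a path integral of the functions from Step 1. By rule (b), $f$ and $G$ are $(J+4)$-computable.

**Step 3: Tree expansion.** Let $\psi(u)=e^u-1-u$. We claim that any bounded solution of

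$$u(x)=f(x)-\int G(x,y)\,\psi(u(y))\,\bar\mu(\mathrm dy)\tag{4}$$

satisfies $\mu^*=e^u\bar\mu$.

Set $\zeta=S\big(\varrho-\lambda\bar\mu(\tilde\phi\,\psi(u))\big)$. Equation (4) says that $u=\langle\zeta,\tilde\phi\rangle-\bar\mu(\psi(u))$. Hence $\bar\mu(e^u)=1$ and $e^u\bar\mu=\mu_{\theta_J+\zeta}$. Moreover,

$$\nabla g(\theta_J+\zeta)=-\varrho+(I+\lambda\Sigma)\zeta+\lambda\bar\mu(\tilde\phi\,\psi(u))=0,$$

which proves the claim.

Define $u_1=f$ and, for $i\ge2$,

$$u_i(x)=-\sum_{l\ge2}\frac1{l!}\sum_{i_1+\dots+i_l=i}\int G(x,y)\,u_{i_1}(y)\cdots u_{i_l}(y)\,\bar\mu(\mathrm dy).$$

The sums $B_n=\sum_{i\le n}2^i\|u_i\|_\infty$ satisfy $B_1\le1/(4A)$ and $B_{n+1}\le1/(4A)+A\psi(B_n)$. Since $\psi(B)\le B^2$ on $[0,1]$, induction gives $B_n\le1/(2A)$. Therefore $u=\sum_iu_i$ converges absolutely and solves (4). Truncating after $n$ terms changes it by at most $2^{-n}$.

Unrolling the recursion writes $u_i$ as a sum over plane trees with $i$ leaves in which every internal vertex has at least two children. There are at most $C^i$ such trees, and their coefficients have modulus at most one. The integration variables are the internal vertices, which form a tree with fewer than $i$ vertices. Each integrand has $O(i)$ factors among $f$, $G$ and $\bar w$.

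For $i\le n$, Proposition 3.5 sweeps these trees with $\lceil\log_3n\rceil+1$ places, because $t_j\ge3^{j-1}$.

**Step 4: Rejection.** By (2), $\alpha=e^{-2\lambda}\bar we^u$ takes values in $[0,1]$, and $p(\alpha)=e^{-2\lambda}$. Take $n=O(\lambda+\log(1/\varepsilon))$ large enough. Rule (b) then gives an estimate $\hat\alpha(x)\in[0,1]$ with mean absolute error at most $\varepsilon e^{-2\lambda}/4$, at cost $(1/\varepsilon)^{C_\lambda}$.

Draw $x\sim p$ and accept it with probability $\hat\alpha(x)$. The accepted law is within $\varepsilon/2$ of $\mu^*$. After $\lceil2e^{2\lambda}\log(2/\varepsilon)\rceil$ trials, the probability of no acceptance is at most $\varepsilon/2$; in that case return a fresh draw. Including $x$, at most $J+\lceil\log_3n\rceil+6$ points are live. This is the stated bound. ∎

### B.6 Proof of the Lower Bound in Theorem 3.1

We use the instance of Section 4.2. Over $\mathbb F_2$, a move switches one edge on or off. Call a vertex *mixed* if it meets edges in both states. A non-root vertex is charged exactly when it is mixed, and the root is charged unless both its edges are off. Reaching the functional $a_{e_1}+a_{e_2}$ at the root, with no other charge, therefore means switching every edge on.

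**Lemma B.1.** *Any sequence of switches taking $T_j$ from all off to all on contains a* critical *switch: one for which at least $j+1$ vertices are mixed in $T_j$ beforehand or are ends of the switched edge.*

*Proof.* The case $j=1$ is clear. Suppose that the claim holds for $T_j$, and that a sequence on $T_{j+1}$ never involves more than $j+1$ such vertices. At a critical switch of one of the three copies, no vertex outside that copy is mixed. The rest of the tree is connected, so the other two copies are either both all on or both all off.

Call a copy *done* if it has been all on more recently than all off. Let $t$ be the first time that two copies are done, with $C_1$ already done and $C_2$ becoming done at $t$. Let $t'$ be the last earlier time at which $C_2$ is all off. Strictly between $t'$ and $t$, the copy $C_2$ is neither all on nor all off.

There is a critical switch of $C_2$ at some time $t''\in(t',t]$. The other two copies cannot be all on then, by the choice of $t$, so they are all off. Thus $C_1$ goes from all off to all on between $t''$ and $t-1$. At a critical switch of $C_1$ in this period, $C_2$ must be all on or all off. This is a contradiction. ∎

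**The barrier.** Suppose that $T^*$ can be switched on by moves of width at most $N$. At a critical switch of one copy of $T_{N-1}$, no vertex outside that copy is charged. So the root edges are off, and the other copy is all off.

Consider the last all-off time of each copy, and choose the copy for which it is later, breaking ties arbitrarily. That copy has a subsequent critical switch, at which the other is all off again. This is impossible. By Proposition 4.2, the output has $\mathbb E[z_{e_1}z_{e_2}]=0$.

**The signal.** By monotonicity, assume $\lambda\le1$. By (2),

$$\mu^\pi=Z^{-1}e^{\sum_eh_ez_e}\,\pi,\qquad h_e=-\tfrac\lambda3\mu^\pi(z_e).$$

Thus $|h_e|\le1/3$ and $Z\in[e^{-1},e]$. Set

$$y_e=\tanh h_e,\qquad C_v=\prod_{e\ni v}\cosh h_e\in[1,1.2],\qquad\gamma_v=\frac{\lambda C_v}{3nZ}.$$

Since $n\ge5$, we have $\lambda/(9n)\le\gamma_v\le1/4$.

At a non-root vertex $v$, the product of the $z_f$ over a set of its edges has mean one under $\pi(\cdot\mid v)$ if the set is empty or complete, and mean zero otherwise. Expanding $e^{h_fz_f}=\cosh h_f\,(1+y_fz_f)$ gives

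$$\mu^\pi(z_e\mathbf 1_v)=\frac{C_v}{nZ}\Big(y_e+\prod_{f\ni v,\,f\ne e}y_f\Big).$$

At the root, the same formula holds without the product.

Let $e$ join a parent $u$ to its child $v$. Let $P_e$ be the product of the $y_f$ over the other edges at $v$. Let $Q_e$ be the corresponding product at $u$, or zero if $u=\rho$. The equation for $h_e$ becomes

$$c_ey_e=-\gamma_vP_e-\gamma_uQ_e,\qquad c_e=\frac{h_e}{\tanh h_e}+\gamma_u+\gamma_v\in[1,1.6],\tag{5}$$

where the ratio is read as one at $h_e=0$.

We show, working down from the root, that $|Q_e|\le|y_e|/2$ and $|y_e|\le|P_e|/2$. The first inequality is trivial if $u=\rho$. Otherwise, let $f$ be the edge from $u$ to its parent. Then $|Q_e|\le|y_f|\le|P_f|/2\le|y_e|/2$. In either case (5) gives $|y_e|\le|P_e|/4+|y_e|/8$, which implies the second inequality.

Using (5) again, $\gamma_v|P_e|\le2|y_e|$, so $|y_e|\ge\lambda|P_e|/(18n)$. Iterating over all $b_N$ edges,

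$$|\mu^\pi(z_{e_1}z_{e_2})|=\frac{C_\rho|y_{e_1}y_{e_2}|}{nZ}\ge\frac1{3n}\Big(\frac\lambda{18n}\Big)^{b_N}.$$

Proposition 4.1 with $\chi=(1+z_{e_1}z_{e_2})/2$ completes the proof. ∎

### B.7 Proof of Theorem 3.3

By monotonicity in $N$, it suffices to treat large $N$. We use the instance of Section 4.3, which has $n=(D+1)W=O(N^3\log^4N)$ vertices. All degrees are at most $2s$, so $\|\phi\|\le1$.

**Existence of the graph.** Choose the matchings independently and uniformly. A set of $u\le6K$ vertices contains at most $su^2$ potential edges, counting the choice of matching. Any $\beta u\le W/2$ of these are all present with probability at most $(2/W)^{\beta u}$. The set therefore spans at least $\beta u$ edges with probability at most

$$\Big(\frac{2esu}{\beta W}\Big)^{\beta u}\le2^{-\beta u}.$$

Since $\sum_{u\ge1}(n2^{-\beta})^u<1$, some choice satisfies (3).

**Local structure.** We identify $\omega$ with its set of nonzero edges when counting, and write $|\omega|$ for their number. We write $\sigma^{>h}$ for the restriction of a configuration to heights above $h$.

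Any $r$ of the evaluations at a vertex of positive height are linearly independent. Such a vertex is therefore charged in $\partial\omega$ if it meets between $1$ and $r$ edges of $\omega$.

Let $|\omega|\le3K$. Let $I$ be an interval of positive heights in which $\partial\omega$ has at most $M$ charges, and suppose that $m$ edges of $\omega$ meet $I$. They touch at most $M+2m/r$ vertices in $I$, and at most $6K$. By (3),

$$\#\{\text{edges of }\omega\text{ with both ends in }I\}\le\beta M+m/10.\tag{6}$$

**Lemma B.2.** *Let $L\le h\le D$ and $|\xi|\le3K$. Suppose that $\partial\xi$ has no charges at heights in $(h-L,h]$ and at most $M$ charges above $h$. Then there is $\xi'$, with all its edges at positive heights, such that $\partial\xi'=(\partial\xi)^{>h}$ and $|\xi'|\le2\beta M$.*

*Proof.* Shrink the interval $(h-L,h]$ repeatedly by one layer at each end. An edge meeting the smaller interval has both ends in the larger one. By (6), the number of edges of $\xi$ meeting the interval falls by a factor of ten each time. After $\beta$ steps one layer remains, and no edge meets it, since $3K<10^\beta$.

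Let $\xi'$ be the part of $\xi$ above that layer. Then $\partial\xi'=(\partial\xi)^{>h}$. Applying (6) with $I=[1,D]$ gives $|\xi'|\le\beta M+|\xi'|/10$. ∎

**Lemma B.3.** *No sequence of moves of width at most $N$ leads from $0$ to a configuration with exactly one charge, located above height $H$.*

*Proof.* Suppose that $\sigma_0=0,\dots,\sigma_T$ is such a sequence. Each $\sigma_t$ has at most $N$ charges. For $0\le j\le N$, set $h_j=(N-j)L$ and

$$d_j(t)=\min\{|\omega|:\ \sigma_t+\partial\omega\text{ has at most }j\text{ charges above }h_j\}.$$

We have $d_j(0)=0$ and $|d_j(t)-d_j(t-1)|\le1$. We prove by induction that $\max_td_j(t)\ge K$ for every $j$. This is a contradiction, since $d_N$ is identically zero.

*Base case.* If $d_0(T)<K$, apply Lemma B.2 to a minimiser, with $h=H$ and $M=1$. It gives $\xi'$ with at most $2\beta\le r$ edges and exactly one charge. But both ends of any edge of $\xi'$ are charged. Hence $d_0(T)\ge K$.

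*Inductive step.* Let $j<N$, $h=h_j$ and $h'=h-L$. Suppose that $d_j(t_1)\ge K$, while $d_{j+1}(t)<K$ for all $t$. Choose a minimiser $\omega_t$ for $d_{j+1}(t)$, and let

$$\tau_t=(\sigma_t+\partial\omega_t)^{>h'}.$$

This has at most $j+1\le N$ charges, so $\partial\omega_t$ has at most $2N$ charges above $h'$. Let $\omega_t^+$ consist of the edges of $\omega_t$ that meet heights above $h$. These edges have both ends above $h'$. By (6),

$$|\omega_t^+|\le2\beta N+K/10=K/5,\qquad(\sigma_t+\partial\omega_t^+)^{>h}=\tau_t^{>h}.\tag{7}$$

Let $[t_0,t_1]$ be the longest interval ending at $t_1$ on which $d_j>K/5$. Then $d_j(t_0)\le K/5+1$. On this interval, (7) forces $\tau_t$ to have $j+1$ charges above $h$, and therefore none in $(h',h]$.

We claim that throughout the interval, $\tau_t-\tau_{t_0}=\partial\xi_t$ for some $\xi_t$ with $|\xi_t|\le K/5$. Take $\xi_{t_0}=0$. Given $\xi_{t-1}$, write $\sigma_t-\sigma_{t-1}=\partial\eta$ with $|\eta|\le1$, and set

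$$\xi=\xi_{t-1}+\eta+\omega_t-\omega_{t-1}.$$

Then $|\xi|\le3K$ and $(\partial\xi)^{>h'}=\tau_t-\tau_{t_0}$. Lemma B.2 with $M=2N$ supplies $\xi_t$, with $|\xi_t|\le4\beta N=K/5$.

Consequently, $\sigma_{t_1}+\partial(\omega_{t_1}^+-\xi_{t_1}-\omega_{t_0}^+)$ agrees with $\sigma_{t_0}$ above $h$. This gives

$$d_j(t_1)\le3K/5+d_j(t_0)\le4K/5+1<K,$$

contrary to the choice of $t_1$. ∎

Let $\chi(v,a)$ be the indicator that $v$ lies above height $H$ and $a=0$. By Lemma B.3 and Proposition 4.2,

$$\mathbb E\chi(\text{output label})\le1/q\le0.05.\tag{8}$$

**The target concentrates.** Write $\mu=\mu^\pi$, and let $y_v$ be its mass at vertex $v$. For an edge $e$ with upper end $v$ and lower end $u$, set

$$\Delta_e=\mu\{(v,a):\ell_{e,v}(a)=0\}-\mu\{(u,a):\ell_{e,u}(a)=0\}.$$

The form of the features gives

$$\|\mu(\phi)\|^2\ge\frac1{2n}+\frac12\sum_v\Big(y_v-\frac1n\Big)^2+\frac1{4s}\sum_e\Delta_e^2 .$$

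The uniform law $\nu$ on the labels $(v,0)$ has $\|\nu(\phi)\|^2=1/(2n)$ and $\mathrm{KL}(\nu\|\pi)\le r\log q$. Compare $\mu$ with $\nu$ in (1), and apply Cauchy–Schwarz over the $n$ vertices and at most $sn$ edges. With $\delta=\sqrt{8nr\log q/\lambda}$, this yields

$$\sum_v\Big|y_v-\frac1n\Big|\le\delta,\qquad\frac1s\sum_e|\Delta_e|\le\delta.\tag{9}$$

Let $Y_h$ be the mass of layer $h$, and let $X_h$ be its mass on labels with $a\ne0$. Thus $X_0=0$. For each edge $e$ as above,

$$\mu\{(v,a):\ell_{e,v}(a)\ne0\}\le\mu\{(u,a):a\ne0\}+y_v-y_u+|\Delta_e|.$$

A nonzero polynomial vanishes at fewer than $r$ of the $s$ evaluations on the downward edges of $v$. Summing over the set $E_h$ of edges between layers $h$ and $h-1$ therefore gives

$$\Big(1-\frac rs\Big)X_h\le X_{h-1}+|Y_h-Y_{h-1}|+\frac1s\sum_{e\in E_h}|\Delta_e|.$$

By (9), the last two terms sum over $h$ to at most $3\delta$. Also $(1-r/s)^D\ge1/2$. Hence $X_h\le6\delta$ for every $h$, and

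$$\mu(\chi)\ge1-\frac{H+1}{D+1}-\delta-6D\delta\ge0.98-7D\delta.$$

This is at least $0.95$ once $\lambda$ exceeds a constant multiple of $D^2nr\log q=O(N^5\log^8N)$. Together with (8) and Proposition 4.1, we obtain $\mathcal E_N(\lambda)\ge9/10$. ∎
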